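# Minimax Regret of Policy Optimization in Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear mixture Markov decision processes with unknown transitions, adversarial rewards and full-information feedback. Existing regret bounds for large state spaces grow linearly in the feature dimension $d$, but the standard lower bound supporting this rate uses exponentially many actions. We show that with $A$ actions, horizon $H$ and $T$ total steps, the minimax regret is governed by

$$\sqrt{H^2T\,\bigl(d\min\{d,\,H\log A\}+\log A\bigr)}.$$

In particular, a debiased variant of optimistic proximal policy optimization (DOPPO) has expected regret $O(\sqrt{dH^3T\log A})$ against an adaptive adversary, plus a term polynomial in $d$, $H$, $\log A$ and $\log T$. For $d\ge H\log A$, a new lower bound matches this up to an absolute constant once $T$ exceeds a polynomial in $d$ and $H$. For $d\le H\log A$, our upper and lower bounds match up to one logarithmic factor for every $T$. No bound depends on the number of states.

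## 1 Introduction

Policy optimization adjusts the action distribution at each state in small steps, which suits problems whose rewards change over time. Cai et al. (2020) showed that it can also explore. Their algorithm OPPO has regret $\tilde O(\sqrt{d^2H^3T})$ in episodic Markov decision processes (MDPs) whose transitions are linear in $d$ known features and whose rewards are chosen by an adversary.

Later work reduced the leading term to $\tilde O(\sqrt{d^2H^2T})$, either for large $d$ (He et al., 2022) or for finite state spaces (Li et al., 2024). This rate is regarded as optimal because of a lower bound going back to Zhou et al. (2021). That construction has $2^{d-1}$ actions, however. Linear bandits with $A$ fixed actions admit regret of order $\sqrt{dT\log A}$ (Bubeck et al., 2012), so the situation may be different for action sets of moderate size. This leads to the question we address.

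> *What is the optimal regret as a joint function of the dimension, the horizon and the number of actions?*

The answer has three regimes. In the table, $K=T/H$ is the number of episodes and every rate is capped at $T$.

| Regime | Minimax regret | Upper and lower bounds agree |
|---|---|---|
| $d\le\sqrt{\log A}$ | $\sqrt{H^2T\log A}$ | within $O(\log(dT))$, for all $K$ |
| $\sqrt{\log A}\le d\le H\log A$ | $\sqrt{d^2H^2T}$ | within $O(\log(dT))$, for all $K$ |
| $d\ge H\log A$ | $\sqrt{dH^3T\log A}$ | within $O(1)$, for $K\ge d^7H^4\log^{10}(dT)$ |

The last row is the main result. It improves the best previous leading term by a factor of $\sqrt{d/(H\log A)}$ and removes all factors of $\log T$ from it. We know of no earlier $\sqrt d$ bound for this model class, even with fixed and known rewards.

Our algorithm keeps the policy update of OPPO and changes the evaluation step. Optimistic evaluation pays one factor of $\sqrt d$ for the radius of a confidence set and another for the number of directions to explore. We avoid the first factor by using the newest trajectory to cancel the error of the fitted model to first order. The confidence set is then needed only for second-order errors and for rarely visited state-action pairs.

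The result has two limitations. In the last regime we do not determine the minimax regret below the stated threshold on $K$. Also, our claims are statistical, and we do not establish a running-time bound.

### 1.1 Related Work

The closest results concern adversarial linear mixture MDPs with full information.

- For arbitrary state spaces, He et al. (2022) prove the bound $\tilde O(\sqrt{d^2H^2T}+\sqrt{dH^3T}+\sqrt{H^3T\log A}+d^2H^3+d^{2.5}H^{2.5})$. For constant $A$, our leading term is smaller by $\sqrt{H/d}$ when $d<H$ and by $\sqrt{d/H}$ when $d>H$.
- For a finite state space $\mathcal S$, the occupancy-measure method of Li et al. (2024) has static regret with leading term $\tilde O(\sqrt{d^2H^2T}+\sqrt{HT\log(|\mathcal S|A)})$. Ji et al. (2024) treat time-homogeneous transitions, also with linear dependence on $d$. These bounds exploit the size of $\mathcal S$, which we leave unrestricted.
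- For known transitions, a lower bound of order $\sqrt{H^2T\log A}$ appears in Ji et al. (2024) and Schlisselberg et al. (2026). The latter also attain it. We reprove this part of our lower bound only for completeness.

With fixed rewards, the bounds of Ayoub et al. (2020), Zhou et al. (2021) and Zhou and Gu (2022) are also linear in $d$. The tabular adversarial problem was recently settled by Li and Tsuchiya (2026b) and Zhang (2026). For linear contextual bandits with adaptively chosen action sets, Jin (2026) rules out a $\sqrt{dT\log A}$ rate. The comparator there changes every round, whereas ours is one fixed policy.

Several of our tools come from earlier work.

- Log-sum-exp backups go back to Azar et al. (2012) and Neu et al. (2017). Li and Tsuchiya (2026a) use their optimistic form to improve the horizon dependence in adversarial MDPs. Our plain mode combines that backup with likelihood confidence sets, as used by Liu et al. (2022) and Wang et al. (2025).
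- Li and Tsuchiya (2026b) feed temporal-difference errors to an online learner to offset model error in tabular MDPs. Our correction serves the same purpose. It combines doubly robust evaluation (Jiang and Li, 2016) with the estimator and variance bonus of adversarial linear bandits (Bartlett et al., 2008; see Luo et al., 2021, for MDPs).
- Our trimming step is the outlier removal of Dunagan and Vempala (2004). Separating a reference function from a remainder follows Zhang et al. (2020). The quadratic potential in Lemma 4.3 resembles the induction of Lee and Oh (2025).
- The lower bound combines context blocks (Chu et al., 2011), waiting states (Domingues et al., 2021) and action trees (Ji et al., 2024).

### 1.2 Notation

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. For a distribution $p$ and a function $f$, we write $pf=\int f\,dp$ and $\operatorname{osc}f=\sup f-\inf f$. The squared Hellinger distance is

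$$D(p,q)=\tfrac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}\in[0,1].$$

For a function $Q$ of states and actions, $\langle Q,\pi_h\rangle(x)$ and $\operatorname{Var}_{\pi_h}Q(x)$ are the mean and variance of $Q(x,a)$ under $a\sim\pi_h(\cdot\mid x)$.

## 2 Preliminaries

### 2.1 MDPs with Adversarial Rewards

The protocol is that of Cai et al. (2020). The state space $\mathcal S$ is a measurable space with a base measure, and the action set $\mathcal A$ has $A\ge2$ elements. We abbreviate $(x,a)$ to $z$. There are $K$ episodes of length $H$, each starting at $x_1$, and $T=HK$.

Before episode $k$, the agent picks a policy $\pi^k$ and the adversary picks rewards $r^k_h:\mathcal S\times\mathcal A\to[0,1]$. Both may depend on all earlier episodes. The agent draws $a^k_h\sim\pi^k_h(\cdot\mid x^k_h)$ and observes $x^k_{h+1}\sim\mathcal P_h(\cdot\mid z^k_h)$ for $h\in[H]$. By the end of the episode, the whole function $r^k$ is revealed.

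We write $\mathbb E_\pi$ for integration over a fresh trajectory $\tau=(z_1,\dots,z_H,x_{H+1})$ generated by $\pi$ and the true transitions. Data-dependent functions inside $\mathbb E_\pi$ are held fixed. With $V^{\pi,k}=\mathbb E_\pi\sum_hr^k_h(z_h)$, the regret is

$$\operatorname{Regret}(T)=\sup_\pi\sum_{k=1}^K\bigl(V^{\pi,k}-V^{\pi^k,k}\bigr)\le T.$$

### 2.2 Linear Function Approximations

We make the same structural assumption as Cai et al. (2020).

**Assumption 2.1 (Linear Mixture MDP).** There are a known map $\psi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ and unknown vectors $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$ such that $\mathcal P_h(x'\mid z)=\psi(z,x')^\top\theta_h$. For all $z$ and all measurable $V:\mathcal S\to[0,H]$,

$$\Bigl\|\int\psi(z,x')V(x')\,dx'\Bigr\|_2\le\sqrt dH.$$

Taking $V$ proportional to the indicator of the set where one coordinate of $\psi(z,\cdot)$ is positive, or negative, gives

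$$\int\|\psi(z,x')\|_2\,dx'\le2d^{3/2}.\tag{2.1}$$

Let $\Theta$ be the set of $\theta$ with $\|\theta\|_2\le\sqrt d$ for which $p_\theta(\cdot\mid z)=\psi(z,\cdot)^\top\theta$ is a probability density for every $z$. This set is known, compact and convex, and it contains every $\theta_h$. Put

$$\mathbb P^\theta f(z)=\int p_\theta(x'\mid z)f(x')\,dx',\qquad \mathbb P_h=\mathbb P^{\theta_h}.$$

All maxima over parameters below involve continuous functions on compact sets, and we select maximizers measurably.

## 3 Algorithm and Theory

### 3.1 Debiased Optimistic PPO (DOPPO)

Given a confidence level $\zeta\in(0,1]$, set

$$L=\log\frac{8dT}{\zeta},\qquad \beta=d\log(1+4d^2K^2)+\log\frac{10H}\zeta+1,\qquad M=d^2L^3,\qquad\lambda=\frac1{dMT^2}.$$

The algorithm has a stepsize $\alpha>0$ and runs in either a *plain* or a *debiased* mode.

**Policy Improvement Step.** The policy $\pi^1$ is uniform, and

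$$\pi^{k+1}_h(a\mid x)\propto\pi^k_h(a\mid x)\exp\bigl(\alpha Q^k_h(x,a)\bigr).\tag{3.1}$$

**Model Estimation Step.** Let $\mathcal L^k_h(\theta)=\prod_{j\le k}p_\theta(x^j_{h+1}\mid z^j_h)$. Starting from $\mathcal C^1_h=\Theta$, define

$$\mathcal C^{k+1}_h=\Bigl\{\theta\in\mathcal C^k_h:\ \mathcal L^k_h(\theta)\ge e^{-\beta}\max_{\theta'\in\mathcal C^k_h}\mathcal L^k_h(\theta')\Bigr\}.\tag{3.2}$$

These sets are nested, nonempty and compact. They are convex because the likelihood is log-concave. Their width at $z$ is

$$v^k_h(z)=\max_{\theta,\theta'\in\mathcal C^k_h}D\bigl(p_\theta(\cdot\mid z),p_{\theta'}(\cdot\mid z)\bigr).$$

The *fitted model* uses the minimum-norm point $\hat\theta^k_h$ of $\mathcal C^k_h$.

Within a fixed episode we often omit the index $k$, except on the observed states and actions. We write $\hat{\mathbb P}_h=\mathbb P^{\hat\theta_h}$, and $\hat{\mathbb E}$ for integration over a trajectory of $\pi^k$ in the fitted model. Conditioning $\hat{\mathbb E}$ on $x_h$ or $z_h$ means starting that trajectory there.

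**Debiasing Step.** This step produces a correction $c_h$, a reference value $Y_h$ and a bonus $\Gamma_h$. In plain mode all three are zero. In debiased mode, first compute

$$\hat V_h(x)=\hat{\mathbb E}\Bigl[\sum_{i\ge h}r_i(z_i)\Bigm|x_h=x\Bigr],\qquad\phi_h(z)=\int\psi(z,x')\hat V_{h+1}(x')\,dx'.$$

Next, for each $h$, discard the pairs of high leverage. Start with $\mathcal Z^{(0)}=\mathcal S\times\mathcal A$ and iterate

$$\begin{aligned}
\Lambda^{(n)}&=\lambda I+\hat{\mathbb E}\bigl[\mathbf 1\{z_h\in\mathcal Z^{(n)}\}\,\phi_h(z_h)\phi_h(z_h)^\top\bigr],\\
\mathcal Z^{(n+1)}&=\bigl\{z\in\mathcal Z^{(n)}:\phi_h(z)^\top(\Lambda^{(n)})^{-1}\phi_h(z)\le M\bigr\}.
\end{aligned}$$

Both sequences decrease. Call their limits $\Lambda_h$ and $\mathcal Z_h$, and put

$$\kappa_h(z,z')=\mathbf 1\{z,z'\in\mathcal Z_h\}\,\phi_h(z)^\top\Lambda_h^{-1}\phi_h(z').$$

The correction spreads the observed temporal-difference error over all pairs $z$:

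$$c_h(z)=\kappa_h(z,z^k_h)\,\bigl(\hat V_{h+1}(x^k_{h+1})-\hat{\mathbb P}_h\hat V_{h+1}(z^k_h)\bigr).\tag{3.3}$$

The reference value and the bonus are

$$Y_h(x)=\hat{\mathbb E}\Bigl[\sum_{i\ge h}(r_i+c_i)(z_i)\Bigm|x_h=x\Bigr],\tag{3.4}$$

$$\Gamma_h(z)=2\alpha H^2\kappa_h(z,z)+2H\sqrt{v_h(z)}\,\mathbf 1\{z\notin\mathcal Z_h\}+5MH^2v_h(z)+2HJ_h(z),\tag{3.5}$$

where $J_h(z)=\hat{\mathbb E}[\sum_{i>h}v_i(z_i)\mid z_h=z]$.

**Policy Evaluation Step.** Set $V_{H+1}=0$. For $h=H,\dots,1$, compute

$$\begin{aligned}
Q_h&=r_h+c_h+\hat{\mathbb P}_hY_{h+1}+\Gamma_h+\max_{\theta\in\mathcal C_h}\mathbb P^\theta(V_{h+1}-Y_{h+1}),\\
V_h&=\alpha^{-1}\log\langle e^{\alpha Q_h},\pi_h\rangle.
\end{aligned}\tag{3.6}$$

The maximum is taken separately at each $z$. It acts only on the remainder $V-Y$.

> **Algorithm 1 (DOPPO).** Let $\pi^1$ be uniform and $\mathcal C^1_h=\Theta$. For $k=1,\dots,K$:
> 1. Execute $\pi^k$, and observe the trajectory and $r^k$.
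> 2. In debiased mode, compute $c^k,Y^k,\Gamma^k$ by (3.3)–(3.5). In plain mode, set them to zero.
> 3. Compute $Q^k,V^k$ by (3.6), using the sets $\mathcal C^k_h$.
> 4. Update the policy by (3.1) and the confidence sets by (3.2).

Trimming bounds the correction while discarding little probability.

**Lemma 3.1 (Trimming).** We have $\Lambda_h=\lambda I+\hat{\mathbb E}[\mathbf 1\{z_h\in\mathcal Z_h\}\phi_h(z_h)\phi_h(z_h)^\top]$ and $|\kappa_h|\le M$. Moreover, for every $z$,

$$\hat{\mathbb E}\,\kappa_h(z,z_h)^2\le\kappa_h(z,z),\qquad\hat{\mathbb E}\,\kappa_h(z_h,z_h)\le d,\qquad\hat{\mathbb E}\,\mathbf 1\{z_h\notin\mathcal Z_h\}\le\nu,$$

where $\nu=d\log(1+H^2/\lambda)/M\le C/(dL^2)$.

The proof is in Appendix A.

### 3.2 Regret Analysis

**Theorem 3.2 (Total Regret).** Let Assumption 2.1 hold.

(a) In plain mode with $\alpha=\min\{1/(3H),\sqrt{(d^2L^2+\log A)/T}\}$, with probability at least $1-\zeta$,

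$$\operatorname{Regret}(T)\le C\sqrt{H^2T\,(d^2L^2+\log A)}.$$

(b) Let $N=H\log A+\log(1/\zeta)$. In debiased mode with $\alpha=\min\{1/(72MH^3),\sqrt{N/(dH^2T)}\}$, with probability at least $1-\zeta$,

$$\operatorname{Regret}(T)\le C\sqrt{dH^2TN}+Cd^2H^4L^3\,(d^2L^2+\log A).$$

If instead $\zeta=1/K$ and $N=H\log A$, the same expression bounds $\mathbb E[\operatorname{Regret}(T)]$.

Section 4 outlines the argument, and Appendix C completes it.

Let $\mathfrak R$ be the minimax expected regret for given $d,H,A,K$, taken over all state spaces, feature maps, transitions and adversaries allowed in Section 2. Define

$$\mathcal R=\min\Bigl\{T,\ \sqrt{H^2T\bigl(d\min\{d,H\log A\}+\log A\bigr)}\Bigr\}.$$

**Theorem 3.3 (Lower Bound).** For all $d\ge2$, $H\ge4$, $A\ge2$ and $K\ge1$, we have $\mathfrak R\ge c\mathcal R$. Even with a fixed and known reward function, every algorithm has, on some instance, expected regret at least

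$$c\min\Bigl\{T,\ \sqrt{dH^2T\min\{d,H\log A\}}\Bigr\}.$$

The proof is in Appendix D.

**Corollary 3.4 (Minimax Regret).** Let $d\ge2$ and $H\ge4$.

- If $d\le H\log A$, then $c\mathcal R\le\mathfrak R\le C\mathcal R\log(dT)$ for every $K$.
- If $d\ge H\log A$ and $K\ge d^7H^4\log^{10}(dT)$, then $\mathfrak R=\Theta(\sqrt{dH^3T\log A})$, with absolute constants.

*Proof.* Take $\zeta=1/K$, so that $L\le C\log(dT)$. In the first case use Theorem 3.2(a), whose failure event contributes at most $H$ to the expectation. In the second case use Theorem 3.2(b), whose additive term is at most $Cd^4H^4L^5\le C\sqrt{dH^3T}$. Theorem 3.3 gives both lower bounds. ∎

**Discussion of Mechanisms.** The following informal calculation explains the rate. Suppose that $\Lambda_h$ were the true second-moment matrix of $\phi_h(z_h)$ and that nothing were trimmed. Then $c_h$ would be an unbiased estimate of the model error $(\mathbb P_h-\hat{\mathbb P}_h)\hat V_{h+1}$, however poor the fitted model. Along a typical trajectory, $\sum_hc_h$ would have variance $O(dH^3)$. Exponential weights would therefore have regret of order $H\log A/\alpha+\alpha dH^3K$, which is $\sqrt{dH^3T\log A}$ at the best $\alpha$.

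In reality, $\Lambda_h$ and the propagation of $c_h$ both rely on the fitted model. The remaining bias is then a product of two model errors, and such products have a sum that is only polylogarithmic in $K$. First-order bias survives on trimmed pairs, where it is multiplied by the small factor $\sqrt\nu$.

The bonus (3.5) reflects this. Its first term covers the variance of the correction, its second covers trimmed pairs, and its last two cover second-order errors.

## 4 Proof Sketch

### 4.1 Regret Decomposition

Let $\mathcal F_k$ be generated by the first $k-1$ episodes and by $r^k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The objects $\pi,\mathcal C_h,v_h,\hat V_h,\kappa_h,\Gamma_h$ of episode $k$ are $\mathcal F_k$-measurable. The functions $c_h,Y_h,Q_h,V_h$ may also depend on the $k$-th trajectory.

Following Cai et al. (2020), define the model prediction error

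$$\iota^k_h=r^k_h+\mathbb P_hV^k_{h+1}-Q^k_h.$$

**Lemma 4.1 (Regret Decomposition).** In either mode,

$$\operatorname{Regret}(T)\le\frac{H\log A}\alpha+\underbrace{\sup_\pi\sum_{k}\mathbb E_\pi\sum_h\iota^k_h(z_h)}_{\rm(i)}+\underbrace{\sum_k\bigl(V^k_1(x_1)-V^{\pi^k,k}\bigr)}_{\rm(ii)}.$$

The proof is in Appendix B.1.

### 4.2 Confidence Widths

Define the $\mathcal F_k$-measurable event and quantity

$$\mathcal E_k=\{\theta_h\in\mathcal C^k_h\text{ for all }h\},\qquad u_k=\mathbb E_{\pi^k}\sum_hv^k_h(z_h).$$

**Lemma 4.2 (Total Width).** With probability at least $1-2\zeta/5$, all the events $\mathcal E_k$ hold and $\sum_ku_k\le Cd^2HL^2$.

The next lemma bounds the combined cost of perturbed transitions and log-sum-exp backups.

**Lemma 4.3 (Comparison).** Fix a policy $\pi$, numbers $B>0$ and $\gamma\in(0,1]$, and nonnegative functions $g_h,v_h$. Let $U_h:\mathcal S\to[0,B]$ and $R_h:\mathcal S\times\mathcal A\to[0,B]$, with $U_{H+1}=0$. Suppose that

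$$U_h\le\langle R_h,\pi_h\rangle+\frac\gamma{3B}\operatorname{Var}_{\pi_h}R_h.$$

Suppose also that for each $h$ and $z$ there is a density $q$ with $D(\mathcal P_h(\cdot\mid z),q)\le v_h(z)$ and $R_h(z)\le g_h(z)+qU_{h+1}$. Then

$$U_1(x_1)\le(1+2\gamma)\,\mathbb E_\pi\sum_hg_h(z_h)+\frac{24B}\gamma\,\mathbb E_\pi\sum_hv_h(z_h).$$

These lemmas are proved in Appendices B.2 and B.3. They suffice for plain mode, where term (i) is nonpositive.

### 4.3 Model Prediction Error

In debiased mode, $\iota^k_h$ has no fixed sign. For a deterministic trajectory $\tau$, define

$$X^k(\tau)=\sum_h\bigl[c^k_h+(\hat{\mathbb P}^k_h-\mathbb P_h)Y^k_{h+1}\bigr](z_h),\qquad\Gamma^k(\tau)=\sum_h\Gamma^k_h(z_h).$$

On $\mathcal E_k$, the maximum in (3.6) is at least its value at $\theta_h$. Hence

$$\sum_h\iota^k_h(z_h)\le-X^k(\tau)-\Gamma^k(\tau).\tag{4.1}$$

We replace pointwise optimism by a bound on exponential moments. The next two lemmas concern debiased mode with $\alpha\le1/(72MH^3)$.

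**Lemma 4.4 (Exponential Moment).** Let $\rho_k=6H/K+227MH^3u_k$. On $\mathcal E_k$, for every fixed $\tau$ and both signs,

$$\mathbb E_k\exp\bigl(\pm\alpha X^k(\tau)\bigr)\le\exp\bigl(\alpha\Gamma^k(\tau)+\alpha\rho_k\bigr).$$

**Lemma 4.5 (Cost of Optimism).** The remainder $U^k_h=V^k_h-Y^k_h$ always takes values in $[0,11MH^3]$. On $\mathcal E_k$,

$$\mathbb E_{\pi^k}\Gamma^k(\tau)+\mathbb E_kU^k_1(x_1)\le C\Bigl(\alpha dH^3+\sqrt{H^3\nu u_k}+MH^3u_k\Bigr).$$

The proofs are in Appendices B.4 and B.5.

An adaptive adversary can make the best policy depend on the noise in the corrections. To handle this, we average Lemma 4.4 over trajectories of the uniform policy. The trajectory law of any policy has density at most $A^H$ with respect to that law. Thus all comparators are controlled at once, at an extra cost of $H\log A/\alpha$.

## 5 Conclusion

In adversarial linear mixture MDPs, the leading regret term stops growing linearly in the dimension at $d\approx H\log A$. Beyond that point, debiased policy evaluation gives the optimal rate $\sqrt{dH^3T\log A}$. It remains open whether the additive term in Theorem 3.2(b) can be removed. It would also be useful to obtain this rate from least-squares computations alone, since our widths involve a nonconvex maximization and our corrections require expectations in the fitted model.

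## A Proof of Lemma 3.1

Dominated convergence gives the formula for $\Lambda_h$. Since $\Lambda_h\succeq\lambda I$, the inverses also converge. Hence $\kappa_h(z,z)\le M$, and Cauchy–Schwarz gives $|\kappa_h|\le M$. The two moment bounds follow from $\Lambda_h-\lambda I\preceq\Lambda_h$.

By concavity of $\log\det$,

$$\log\frac{\det\Lambda^{(n)}}{\det\Lambda^{(n+1)}}\ge\operatorname{tr}\bigl((\Lambda^{(n)})^{-1}(\Lambda^{(n)}-\Lambda^{(n+1)})\bigr)\ge M\,\hat{\mathbb E}\,\mathbf 1\{z_h\in\mathcal Z^{(n)}\setminus\mathcal Z^{(n+1)}\}.$$

Sum over $n$. Since $\operatorname{tr}\Lambda^{(0)}\le d(\lambda+H^2)$ and $\Lambda_h\succeq\lambda I$, the left sides total at most $d\log(1+H^2/\lambda)$. Finally, $\log(1+H^2/\lambda)\le CL$. ∎

## B Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4.1

For any policy $\pi$, telescoping over $h$ gives

$$V^{\pi,k}-V^k_1(x_1)=\mathbb E_\pi\sum_h\bigl[Q^k_h(z_h)-V^k_h(x_h)+\iota^k_h(z_h)\bigr].$$

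By (3.1) and (3.6), $Q^k_h-V^k_h=\alpha^{-1}\log(\pi^{k+1}_h/\pi^k_h)$. The sum of this over $k$ is $\alpha^{-1}\log(A\pi^{K+1}_h)\le\alpha^{-1}\log A$ at every pair $z$. Summing the display over $k$ and adding term (ii) proves the claim. ∎

### B.2 Proof of Lemma 4.2

**Likelihood bounds.** Let $\varepsilon=1/(2d^{3/2}K^2)$, and take an $\varepsilon$-net of $\Theta$, contained in $\Theta$, with at most $(1+4d^2K^2)^d$ points. For a net point $\bar\theta$, put $\bar p=p_{\bar\theta}+\varepsilon\|\psi\|_2$. Then $\bar p\ge p_\theta$ whenever $\|\theta-\bar\theta\|_2\le\varepsilon$. By (2.1), $\int\bar p(\cdot\mid z)\le1+K^{-2}$.

Fix $h$ and write $p=p_{\theta_h}$. For $s\in\{1/2,1\}$, let $m_s(z)=\int_{p>0}\bar p^{\,s}p^{1-s}$. Since $me^{1-m}\le1$, the process

$$\prod_{j\le k}\Bigl(\frac{\bar p(x^j_{h+1}\mid z^j_h)}{p(x^j_{h+1}\mid z^j_h)}\Bigr)^s\exp\bigl(1-m_s(z^j_h)\bigr)$$

is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound over $h,s,\bar\theta$, all these processes stay below $e^{\beta-1}$ with probability at least $1-\zeta/5$. We work on this event.

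The case $s=1$ gives $\mathcal L^k_h(\theta)\le e^\beta\mathcal L^k_h(\theta_h)$ for all $\theta\in\Theta$. By induction, every $\mathcal E_k$ holds.

For $s=1/2$ and $\theta$ within $\varepsilon$ of $\bar\theta$,

$$m_{1/2}\le\int\sqrt{p_\theta p}+\int\sqrt{(\bar p-p_\theta)p}\le1-D(p_\theta,p)+1/K.$$

Every $\theta\in\mathcal C^k_h$ satisfies $\mathcal L^{k-1}_h(\theta)\ge e^{-\beta}\mathcal L^{k-1}_h(\theta_h)$. With $D_j(\theta)=D(p_\theta(\cdot\mid z^j_h),p(\cdot\mid z^j_h))$, we conclude that

$$\sum_{j<k}D_j(\theta)\le3\beta/2\qquad\text{for all }\theta\in\mathcal C^k_h.\tag{B.1}$$

**Observed widths.** Keep $h$ fixed and write $w_j=v^j_h(z^j_h)$. Let $\vartheta_j,\vartheta_j'\in\mathcal C^j_h$ attain this width, with densities $q_j,q_j'$ at $z^j_h$. With the convention $0/0=0$, define

$$f_j=\frac{q_j-q_j'}{q_j+q_j'}\in[-1,1],\qquad\varphi_j=\int\psi(z^j_h,x')f_j(x')\,dx'.$$

Assumption 2.1 gives $\|\varphi_j\|_2\le2\sqrt d$. Since $q+q'\le(\sqrt q+\sqrt{q'})^2\le2(q+q')$,

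$$\varphi_j^\top(\vartheta_j-\vartheta_j')=(q_j+q_j')f_j^2\in[2w_j,4w_j].\tag{B.2}$$

Lemma E.1(c) now gives $\mathbb P_hf_j^2(z^j_h)\le2q_jf_j^2+4w_j\le12w_j$.

For $j<k$ and $\theta\in\mathcal C^k_h$, nestedness implies $D_j(\theta)\le w_j$. By Lemma E.1(a),

$$|\varphi_j^\top(\theta-\theta_h)|\le\sqrt{96D_j(\theta)w_j}+2D_j(\theta)\le12\sqrt{D_j(\theta)w_j}.\tag{B.3}$$

Set $y_j=\varphi_j/\sqrt{w_j}$ if $w_j\ge1/K$, and $y_j=0$ otherwise. Then $\|y_j\|_2^2\le4dK$. Let $G_k=I+\sum_{j<k}y_jy_j^\top$. From (B.1), (B.3) and $\beta\ge d$,

$$\|\theta-\theta_h\|_{G_k}^2\le4d+216\beta\le220\beta\qquad\text{for all }\theta\in\mathcal C^k_h.$$

If $w_k\ge1/K$, then (B.2) yields

$$4w_k\le\bigl(y_k^\top(\vartheta_k-\vartheta_k')\bigr)^2\le880\beta\,y_k^\top G_k^{-1}y_k.$$

Because $w_k\le1$, Lemma E.3 gives

$$\sum_kw_k\le1+440\beta d\log(1+4K^2)\le Cd^2L^2.$$

**Expected widths.** The variable $\sum_hv^k_h(z^k_h)$ lies in $[0,H]$ and has conditional mean $u_k$. Apply Lemma E.2(b) with failure probability $\zeta/5$, and sum the last display over $h$. ∎

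### B.3 Proof of Lemma 4.3

Let $F(t)=t+\gamma t^2/B$. For $s,t\in[0,B]$ and any random variable $Z\in[0,B]$,

$$F(s)\le F(t)+(1+2\gamma)(s-t)^+,\qquad\mathbb EF(Z)=F(\mathbb EZ)+\frac\gamma B\operatorname{Var}Z.$$

Since $1+2\gamma\le3$, the hypothesis on $U_h$ gives $F(U_h)\le\langle F(R_h),\pi_h\rangle$.

Fix $z$, and let $\sigma^2$ be the variance of $U_{h+1}$ under $\mathcal P_h(\cdot\mid z)$. Lemma E.1(a) gives, at $z$,

$$R_h\le\mathbb P_hU_{h+1}+g_h+\sqrt{8v_h\sigma^2}+2Bv_h.$$

Using $3\sqrt{8v_h\sigma^2}\le\gamma\sigma^2/B+18Bv_h/\gamma$, we obtain

$$F(R_h)\le\mathbb P_hF(U_{h+1})+(1+2\gamma)g_h+24Bv_h/\gamma.$$

Iterate these two inequalities along a trajectory of $\pi$, and use $U_1\le F(U_1)$. ∎

### B.4 Proof of Lemma 4.4

Fix an episode in which $\mathcal E_k$ holds, and write $\pi=\pi^k$ and $u=u_k$.

**Trajectory laws.** Let $\mu$ and $\hat\mu$ be the trajectory laws of $\pi$ in the true and fitted models. We first show

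$$D(\mu,\hat\mu)\le27u.\tag{B.4}$$

This is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024), which we derive from Lemma 4.3.

For this paragraph, let $U_h(x)$ and $R_h(z)$ be the squared Hellinger distances between the two laws of the remaining trajectory, started at $x_h=x$ and $z_h=z$ respectively. Then $U_h=\langle R_h,\pi_h\rangle$. If $p,\hat p$ are the two transition densities at $z$, then

$$R_h(z)=D(p,\hat p)+\int\sqrt{p\hat p}\;U_{h+1}\le v_h(z)+\tfrac12(p+\hat p)U_{h+1}.$$

Convexity of $\mathcal C_h$ gives $D(p,(p+\hat p)/2)\le v_h(z)$. Lemma 4.3 with $B=\gamma=1$ and $g_h=v_h$ proves (B.4).

By Lemma E.1(c), every function $G$ of the trajectory with values in $[0,B]$ therefore satisfies

$$\mathbb E_\pi G\le2\hat{\mathbb E}G+108Bu,\qquad\hat{\mathbb E}G\le2\mathbb E_\pi G+108Bu.\tag{B.5}$$

**Mean of the correction.** Put

$$e_h=(\mathbb P_h-\hat{\mathbb P}_h)\hat V_{h+1}=\phi_h^\top(\theta_h-\hat\theta_h).$$

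Then $|e_h|\le H$, and $|e_h|\le H\sqrt{2v_h}$ by Lemma E.1(b). For fixed $z$,

$$\mathbb E_kc_h(z)=\mathbb E_\pi[\kappa_h(z,z_h)e_h(z_h)].$$

The integrand is bounded by $MH$, and its second moment under $\mu$ is at most $2M^2H^2u$. By Lemma E.1(a) and (B.4), replacing $\mathbb E_\pi$ by $\hat{\mathbb E}$ changes the value by at most $(\sqrt{432}+54)MHu\le75MHu$.

By Lemma 3.1,

$$\hat{\mathbb E}[\kappa_h(z,z_h)e_h(z_h)]=\mathbf 1\{z\in\mathcal Z_h\}\bigl(e_h(z)-\lambda\phi_h(z)^\top\Lambda_h^{-1}(\theta_h-\hat\theta_h)\bigr).$$

On $\mathcal Z_h$, the term containing $\lambda$ has absolute value at most $2\sqrt{\lambda dM}=2/T$. Hence

$$\bigl\|\mathbb E_kc_h-\mathbf 1_{\mathcal Z_h}e_h\bigr\|_\infty\le\epsilon:=2/T+75MHu.\tag{B.6}$$

**Mean of $X$.** Define

$$W_h(x)=\hat{\mathbb E}\Bigl[\sum_{i\ge h}(\mathbf 1_{\mathcal Z_i}e_i)(z_i)\Bigm|x_h=x\Bigr].$$

By (3.4) and (B.6), $\|\mathbb E_kY_h-\hat V_h-W_h\|_\infty\le H\epsilon$. Also $|W_h|\le H^2$, and Jensen's inequality with Cauchy–Schwarz gives $\hat{\mathbb P}_hW_{h+1}^2\le2H^3J_h$. Lemma E.1(a) therefore yields

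$$|(\hat{\mathbb P}_h-\mathbb P_h)W_{h+1}|\le\sqrt{16H^3v_hJ_h}+2H^2v_h\le4H^2v_h+2HJ_h.$$

Since $(\hat{\mathbb P}_h-\mathbb P_h)\hat V_{h+1}=-e_h$, the first-order terms in $\mathbb E_kX(\tau)$ cancel on $\mathcal Z_h$. What remains is bounded by

$$|\mathbb E_kX(\tau)|\le\sum_h\bigl[H\sqrt{2v_h}\,\mathbf 1_{\mathcal Z_h^c}+4H^2v_h+2HJ_h\bigr](z_h)+3H^2\epsilon.\tag{B.7}$$

**Second moment.** For the fixed trajectory $\tau$, write

$$c_h(z_h)=\kappa_h(z_h,z^k_h)\bigl(\eta_h+e_h(z^k_h)\bigr),\qquad \eta_h=\hat V_{h+1}(x^k_{h+1})-\mathbb P_h\hat V_{h+1}(z^k_h).$$

The $\eta_h$ are martingale differences within the episode, with conditional variances at most $H^2/4$. Lemma 3.1 and (B.5) give

$$\mathbb E_k\kappa_h(z_h,z^k_h)^2\le2\kappa_h(z_h,z_h)+108M^2u.$$

The terms containing $e_h$ have a sum whose second moment is at most $2M^2H^3u$. Using $(a+b)^2\le2a^2+2b^2$ and orthogonality of martingale differences,

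$$\mathbb E_k\Bigl(\sum_hc_h(z_h)\Bigr)^2\le H^2\sum_h\kappa_h(z_h,z_h)+58M^2H^3u.\tag{B.8}$$

Since $|c_h|\le MH$, we have $\operatorname{osc}Y_h\le3MH^2$ and $|X|\le4MH^3$. By Lemma E.1(b),

$$|(\hat{\mathbb P}_h-\mathbb P_h)Y_{h+1}|^2\le18M^2H^4v_h.$$

Together with (B.8) and Cauchy–Schwarz, this gives

$$\mathbb E_kX(\tau)^2\le\sum_h\bigl[2H^2\kappa_h(z_h,z_h)+36M^2H^5v_h(z_h)\bigr]+116M^2H^3u.\tag{B.9}$$

Combine (B.7), (B.9) and $\alpha\le1/(72MH^3)$ with the definition (3.5). The result is

$$|\mathbb E_kX(\tau)|+\alpha\,\mathbb E_kX(\tau)^2\le\Gamma(\tau)+3H^2\epsilon+2Mu\le\Gamma(\tau)+\rho_k.$$

As $|\alpha X|\le1$, Lemma E.2(a) completes the proof. ∎

### B.5 Proof of Lemma 4.5

We keep the notation $\pi,u$ of Appendix B.4.

**Range of the remainder.** Define

$$\bar Q_h=r_h+c_h+\hat{\mathbb P}_hY_{h+1},\qquad s_h=\operatorname{Var}_{\pi_h}\bar Q_h,\qquad R^0_h=\Gamma_h+\max_{\theta\in\mathcal C_h}\mathbb P^\theta U_{h+1}.$$

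Then $Y_h=\langle\bar Q_h,\pi_h\rangle$ and $Q_h=\bar Q_h+R^0_h$. The bounds on $c_h$, $\kappa_h$ and $\alpha$ give

$$\operatorname{osc}\bar Q_h\le3MH^2,\qquad2\alpha s_h\le MH^2,\qquad0\le\Gamma_h\le10MH^2.$$

Jensen's inequality gives $U_h\ge\langle R^0_h,\pi_h\rangle$. Lemma E.2(a), applied to $\bar Q_h$, gives $U_h\le\sup R^0_h+\alpha s_h$.

Put $R_h(x,a)=R^0_h(x,a)+2\alpha s_h(x)$. By backward induction, both $U_h$ and $R_h$ take values in $[0,11MH^2(H-h+1)]$.

**Comparison.** We now have $\alpha\operatorname{osc}Q_h\le14\alpha MH^3\le1$. Since $s_h$ does not depend on the action, Lemma E.2(a) gives

$$U_h\le\langle R^0_h,\pi_h\rangle+\alpha\operatorname{Var}_{\pi_h}Q_h\le\langle R_h,\pi_h\rangle+2\alpha\operatorname{Var}_{\pi_h}R_h.$$

Take $B=11MH^3$, so that $2\alpha\le1/(3B)$. On $\mathcal E_k$, Lemma 4.3 applies with $\gamma=1$ and $g_h=\Gamma_h+2\alpha s_h$. Applying (B.5) to $\sum_h2\alpha s_h\le MH^3$ then yields

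$$U_1(x_1)\le3\,\mathbb E_\pi\Gamma(\tau)+12\alpha\,\hat{\mathbb E}\sum_hs_h(x_h)+CMH^3u.\tag{B.10}$$

Hold the functions $c_h$ fixed. Under $\hat\mu$, the variable $\sum_h(r_h+c_h)(z_h)-Y_1(x_1)$ is the sum over $h$ of the martingale differences

$$\bar Q_h(z_h)-Y_h(x_h)\qquad\text{and}\qquad Y_{h+1}(x_{h+1})-\hat{\mathbb P}_hY_{h+1}(z_h).$$

Consequently $\hat{\mathbb E}\sum_hs_h\le2H^2+2\hat{\mathbb E}(\sum_hc_h)^2$. By Fubini's theorem, (B.8) and Lemma 3.1,

$$\alpha\,\mathbb E_k\hat{\mathbb E}\sum_hs_h\le\alpha\bigl(2H^2+2dH^3+116M^2H^3u\bigr)\le4\alpha dH^3+2Mu.\tag{B.11}$$

**Expected bonus.** We bound the four terms of (3.5), using Lemma 3.1 and (B.5).

1. We have $\mathbb E_\pi\kappa_h(z_h,z_h)\le2d+108Mu$. The first term thus contributes at most $4\alpha dH^3+3u$.
2. We have $\mathbb E_\pi\mathbf 1\{z_h\notin\mathcal Z_h\}\le2\nu+108u$. By Cauchy–Schwarz, the second term contributes at most $2H\sqrt{uH(2\nu+108u)}$.
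3. The third term contributes $5MH^2u$.
4. We have $J_h\le H$ and $\hat{\mathbb E}J_h\le\hat{\mathbb E}\sum_iv_i\le110Hu$, so $\mathbb E_\pi J_h\le328Hu$. The fourth term contributes at most $656H^3u$.

Thus $\mathbb E_\pi\Gamma(\tau)\le C(\alpha dH^3+\sqrt{H^3\nu u}+MH^3u)$. Taking $\mathbb E_k$ in (B.10) and inserting (B.11) finishes the proof. ∎

## C Proof of Theorem 3.2

**Part (a).** Work on the event of Lemma 4.2. In plain mode,

$$Q^k_h=r^k_h+\max_{\theta\in\mathcal C^k_h}\mathbb P^\theta V^k_{h+1}.$$

Hence $\iota^k_h\le0$, and term (i) of Lemma 4.1 is nonpositive.

The functions $Q^k_h,V^k_h$ take values in $[0,H]$, and Lemma E.2(a) gives $V^k_h\le\langle Q^k_h,\pi^k_h\rangle+\alpha\operatorname{Var}_{\pi^k_h}Q^k_h$. Lemma 4.3 with $B=H$, $\gamma=3\alpha H$ and $g_h=r^k_h$ yields

$$V^k_1(x_1)-V^{\pi^k,k}\le6\alpha H^2+8u_k/\alpha.$$

Therefore

$$\operatorname{Regret}(T)\le\frac{CH(d^2L^2+\log A)}\alpha+6\alpha HT.$$

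If $\alpha$ equals the second entry of its defining minimum, this is the claimed bound. Otherwise $\sqrt{H^2T(d^2L^2+\log A)}\ge T/3$, and the claim follows from $\operatorname{Regret}(T)\le T$.

**Part (b).** Let $I_k$ be the indicator of $\mathcal E_k$. Recall that $\pi^1$ is the uniform policy, and define

$$S(\tau)=\alpha\sum_kI_k\bigl(-X^k(\tau)-\Gamma^k(\tau)-\rho_k\bigr),\qquad\xi_1=\log\mathbb E_{\pi^1}e^{S(\tau)},$$

$$\xi_2=\alpha\sum_kI_k\bigl(\mathbb E_{\pi^k}[X^k(\tau)-\Gamma^k(\tau)]-\rho_k\bigr).$$

Lemma 4.4 and iterated conditioning give $\mathbb Ee^{S(\tau)}\le1$ for every fixed $\tau$. The trajectory law of $\pi^1$ is nonrandom, so Fubini's theorem gives $\mathbb Ee^{\xi_1}\le1$.

Each $\pi^k$ is $\mathcal F_k$-measurable. By Jensen's inequality and Lemma 4.4, the exponential of the $k$-th summand of $\xi_2$ has conditional mean at most one. Thus $\mathbb Ee^{\xi_2}\le1$ as well.

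By Lemmas 4.5 and E.2(b), with probability at least $1-\zeta/5$,

$$\sum_kU^k_1(x_1)\le2\sum_k\mathbb E_kU^k_1(x_1)+11MH^3\log(5/\zeta).\tag{C.1}$$

Let $\mathcal G$ be the intersection of this event with that of Lemma 4.2. It has probability at least $1-3\zeta/5$. We bound both terms of Lemma 4.1 on $\mathcal G$.

*Term (i).* For every policy $\pi$, Jensen's inequality and the density bound $A^H$ give

$$\mathbb E_\pi S\le\log\mathbb E_\pi e^S\le H\log A+\xi_1.$$

By (4.1),

$${\rm(i)}\le\frac{H\log A+\xi_1}\alpha+\sum_k\rho_k.$$

*Term (ii).* Telescoping the recursion $Y_h=\langle r_h+c_h+\hat{\mathbb P}_hY_{h+1},\pi_h\rangle$ under the true transitions gives

$$Y^k_1(x_1)-V^{\pi^k,k}=\mathbb E_{\pi^k}X^k(\tau).$$

Hence

$${\rm(ii)}=\frac{\xi_2}\alpha+\sum_k\bigl(\mathbb E_{\pi^k}\Gamma^k(\tau)+\rho_k+U^k_1(x_1)\bigr).$$

*Summation.* Lemmas 3.1 and 4.2 imply

$$\sum_k\sqrt{H^3\nu u_k}\le\Bigl(H^3\nu K\sum_ku_k\Bigr)^{1/2}\le C\sqrt{dH^3T},\qquad MH^3\sum_ku_k\le Cd^4H^4L^5.$$

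Combining these bounds with Lemma 4.5 and (C.1), we find that on $\mathcal G$,

$$\operatorname{Regret}(T)\le\frac{2H\log A+\xi_1+\xi_2}\alpha+C\bigl(\alpha dH^2T+\sqrt{dH^3T}+d^4H^4L^5\bigr).\tag{C.2}$$

By Markov's inequality, each $\xi_i$ exceeds $\log(5/\zeta)$ with probability at most $\zeta/5$. So with probability at least $1-\zeta$, (C.2) holds with numerator at most $CN$. The choice of $\alpha$ gives

$$N/\alpha+\alpha dH^2T\le2\sqrt{dH^2TN}+72MH^3N.$$

Since $H\log2\le N\le H\log A+L$, the high-probability claim follows.

For the claim in expectation, take $\zeta=1/K$ and $N=H\log A$. The complement of $\mathcal G$ contributes at most $\zeta T=H$. On $\mathcal G$, use (C.2) together with $\mathbb E\,\xi_i^+\le\mathbb Ee^{\xi_i}\le1$. ∎

## D Proof of Theorem 3.3

Let $n=\lfloor H/4\rfloor\ge H/8$ and $m_0=n\lfloor\log_2A\rfloor\ge cH\log A$. For every $m\le m_0$ there is a surjection $\omega:\mathcal A^n\to\{\pm1\}^m$. A sequence of $n$ actions can therefore select any sign vector of length $m$.

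### D.1 Unknown Transitions and Fixed Rewards

**Construction.** Set

$$m=\min\{d-1,m_0\},\qquad b=\Bigl\lfloor\frac{d-1}m\Bigr\rfloor,\qquad\varepsilon=\min\Bigl\{\frac1{4m},\ \frac18\sqrt{\frac{nb}K}\Bigr\}.$$

An instance is specified by vectors $\sigma_{j,i}\in\{\pm1\}^m$ for $(j,i)\in[n]\times[b]$. There are two absorbing states, *good* and *bad*. Apart from these and $x_1$, a state records the current step, a label $(j,i)$ and a word of actions.

1. Step $1$ draws the label uniformly, whatever the action.
2. Steps $2,\dots,n+1$ append the chosen actions to the word, which selects a sign vector $\omega$.
3. The agent waits until step $n+1+j$. It then moves to *good* with probability $\frac12+\varepsilon\langle\omega,\sigma_{j,i}\rangle\in[\frac14,\frac34]$, and to *bad* otherwise.

The reward is one in *good* at steps $h\ge2n+2$, and zero elsewhere. The number of paying steps is $H'=H-2n-1\ge H/4$.

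**Linear representation.** Let the first coordinate of $\psi$ be the kernel above with $\varepsilon=0$. Divide the next $mb$ coordinates into $b$ blocks of length $m$. At a state from which the random move in item 3 is made, block $i$ equals $\varepsilon\omega$ when the next state is *good* and $-\varepsilon\omega$ when it is *bad*. All other entries vanish.

Take $\theta_{n+1+j}=(1,\sigma_{j,1},\dots,\sigma_{j,b},0,\dots,0)$ for $j\in[n]$, and $\theta_h=(1,0,\dots,0)$ at the other steps. These vectors define valid kernels at all states and produce the stated dynamics. They satisfy $\|\theta_h\|_2\le\sqrt d$. For $V$ with values in $[0,H]$,

$$\Bigl\|\int\psi V\Bigr\|_2^2\le H^2(1+m\varepsilon^2)\le dH^2.$$

Thus Assumption 2.1 holds, with a feature map that does not depend on $\sigma$.

**Regret.** An optimal policy selects $\omega=\sigma_{j,i}$. Each incorrect coordinate costs $2\varepsilon H'$.

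Fix an episode, a label and a coordinate, and condition on that label being drawn in that episode. Compare two instances that differ only in this coordinate of this label. The expected number of earlier episodes with this label is at most $K/(nb)$. Each contributes at most

$$\frac{(2\varepsilon)^2}{3/16}=\frac{64\varepsilon^2}{3}$$

to the KL divergence between the laws of the observations up to the choice of $\omega$. The total is at most $1/3$, so Pinsker's inequality bounds the total variation distance by $1/2$.

Under a uniformly random $\sigma$, each coordinate is therefore incorrect with probability at least $1/4$. Some instance has expected regret at least

$$\frac{\varepsilon H'mK}2=\frac{H'}2\min\Bigl\{\frac K4,\ \frac18\sqrt{m\cdot mb\cdot nK}\Bigr\}.$$

Since $mb\ge d/4$ and $m\ge c\min\{d,H\log A\}$, this proves the claim for fixed rewards.

### D.2 Known Transitions and Adversarial Rewards

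Now take $m=\min\{m_0,K\}$. The first $n$ actions deterministically lead to an absorbing state labeled by $\omega\in\{\pm1\}^m$. This known kernel satisfies Assumption 2.1 using only the first feature coordinate.

Split the episodes into $m$ groups, each of size at least $K/(2m)$, and draw independent uniform signs $s_1,\dots,s_K$. In episode $k$ of group $l$, the absorbing state $\omega$ pays $(1+\omega_ls_k)/2$ at every step $h>n$. All other rewards are zero.

Every algorithm earns $(H-n)/2$ per episode in expectation. The best policy in hindsight aligns each $\omega_l$ with the sum of the signs in group $l$. By Khintchine's inequality $\mathbb E|\sum_{k\le t}s_k|\ge\sqrt{t/2}$, the expected regret is at least

$$\frac{H-n}4\sqrt{mK}\ge c\min\bigl\{T,\sqrt{H^2T\log A}\bigr\}.$$

The larger of the bounds in D.1 and D.2 is at least $c\mathcal R$. ∎

## E Supporting Lemmas

**Lemma E.1 (Change of Measure).** Let $D(p,q)\le u$, and let $f$ be bounded and measurable.

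(a) $|qf-pf|\le\sqrt{8u\cdot pf^2}+2u\|f\|_\infty$, and $|qf-pf|\le\sqrt{8u\operatorname{Var}_pf}+2u\operatorname{osc}f$.

(b) $|qf-pf|\le\sqrt{2u}\,\operatorname{osc}f$.

(c) If $f\ge0$, then $qf\le2pf+4u\|f\|_\infty$.

*Proof.* For (a), write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and use Cauchy–Schwarz. The second form follows by replacing $f$ with $f-pf$. For (b), Cauchy–Schwarz gives $\|p-q\|_1\le2\sqrt{2u}$. For (c), use $q\le2p+2(\sqrt q-\sqrt p)^2$. ∎

**Lemma E.2 (Exponential Bounds).**

(a) If $|\alpha Z|\le1$, then $\alpha^{-1}\log\mathbb Ee^{\alpha Z}\le\mathbb EZ+\alpha\mathbb EZ^2$. If $\alpha\operatorname{osc}Z\le1$, then $\alpha^{-1}\log\mathbb Ee^{\alpha Z}\le\mathbb EZ+\alpha\operatorname{Var}Z$.

(b) Let $Z_k\in[0,B]$ be $\mathcal F_{k+1}$-measurable. Each of the following holds with probability at least $1-\delta$:

$$\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+2B\log\frac1\delta,\qquad\sum_kZ_k\le2\sum_k\mathbb E_kZ_k+B\log\frac1\delta.$$

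*Proof.* Part (a) follows from $e^t\le1+t+t^2$ on $[-1,1]$, applied to $\alpha Z$ or to $\alpha(Z-\mathbb EZ)$.

For (b), scale to $B=1$. On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. Hence $\exp\sum_k(\frac12\mathbb E_kZ_k-Z_k)$ and $\exp\sum_k(Z_k-2\mathbb E_kZ_k)$ have mean at most one. Apply Markov's inequality. ∎

**Lemma E.3 (Elliptical Potential; Abbasi-Yadkori et al., 2011, Lemma 11).** Let $y_1,\dots,y_K\in\mathbb R^d$ satisfy $\|y_k\|_2\le b$, and let $G_k=I+\sum_{j<k}y_jy_j^\top$. Then

$$\sum_{k=1}^K\min\{1,\,y_k^\top G_k^{-1}y_k\}\le2d\log(1+Kb^2/d).$$
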